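# Optimal Data Augmentation for Self-Supervised Contrastive Learning in a Semantic Label Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive learning relies on a hand-designed data augmentation, and existing error bounds show that its strength involves a trade-off. They do not say how favorable this trade-off can be made, or whether cropping is the right way to make it. We answer both questions in a semantic label model whose labels are carried by an unknown subspace of a high-dimensional patch space. We compare all augmentations, meaning arbitrary Markov kernels into separable metric spaces. Suppose that the InfoNCE risk of an augmentation generalizes uniformly over Lipschitz encoders from $n$ images. We prove that a random spatial filter followed by Gaussian noise then generalizes from the same $n$ images, and is asymptotically at least as good on every convex downstream task. This gives an exact formula for the best risk at each sample size. For detecting a texture, the filters with the optimal error exponent are exactly the crops inside the semantic area, at a noise level that does not depend on $n$. Neither cropping nor noise suffices alone. For classifying two textures in large images, InfoNCE minimizers attain the optimal error up to an absolute constant.

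## 1 Introduction

Contrastive learning trains an encoder to recognize two augmented views of the same image. Its performance depends strongly on how the views are made. Chen et al. (2020) found that cropping composed with color distortion is much better than either operation alone, and Tian et al. (2020) found that accuracy peaks at an intermediate augmentation strength.

Most theory takes the augmentation as given. One line of work bounds the downstream error when views preserve the label and views of different images overlap (HaoChen et al., 2021; Wang et al., 2022; Huang et al., 2023). Another shows that guarantees which ignore the architecture need such overlap (Saunshi et al., 2022), and quantifies it (Zhai et al., 2024). Cui et al. (2025) replaced exact overlap by distances between views. For Lipschitz encoders and a pixel-level semantic label model, they showed how cropping and color distortion move two terms of an error bound in opposite directions.

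These results leave the design problem open. An upper bound for one family of augmentations does not show that the trade-off is unavoidable. Nor does it exclude a much better augmentation of another type, such as a nonlinear distortion, a content-dependent mask, or a hash.

In this paper we solve the design problem in a high-dimensional semantic label model. The designer may know everything about the model except the directions in patch space that carry the semantics. Our contributions are as follows.

- We prove that every augmentation that generalizes is matched, on all convex tasks at once, by a random spatial filter followed by Gaussian noise. This determines the exact trade-off between sample size and downstream risk.
- We derive cropping as the solution of this optimization. For detecting a texture, we find the best error exponent over all augmentations and characterize the filters that attain it.
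- We transfer the trade-off to minimizers of the empirical InfoNCE risk, with both upper and lower bounds.

Section 2 gives the framework and the main theorem, and Section 3 compares it with earlier results. Section 4 analyzes specific augmentations, Section 5 treats InfoNCE minimizers, and Section 6 concludes. Appendices A and B contain related works and proofs.

## 2 Theoretical Framework

We set up the model in Section 2.1, state the main results in Section 2.2, and present the steps of the proof in Section 2.3.

### 2.1 Mathematical Formulations

**Notation.** An image is a matrix $x\in\mathbb R^{N\times D}$ whose rows are its $N$ patches. Let $\mu$ and $\mu_0$ be the standard Gaussian laws on $\mathbb R^{N\times D}$ and $\mathbb R^{N\times r}$. The letter $Z$ denotes a fresh standard Gaussian matrix of the appropriate size.

**Assumption 2.1 (Semantic Labels in an Unknown Subspace).** A *scene* $s=(y,s_1,\dots,s_N)\in[C]\times[T]^N$ consists of a class and one semantic label per patch, and has an arbitrary law. Each label $t$ has an arbitrary probability density $p_t$ relative to the standard Gaussian on $\mathbb R^r$. For an unknown $U\in\mathbb R^{D\times r}$ with orthonormal columns, the image given $s$ has density $\ell_s(xU)$ relative to $\mu$, where $\ell_s(\xi)=\prod_i p_{s_i}(\xi_i)$.

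As in Cui et al. (2025), the class governs a random partition into semantic areas, and patches are independent given their labels. We write $P_U$ for the law of the image.

**Unsupervised contrastive learning.** An *augmentation* is any Markov kernel $W$ from images to a separable metric space $\mathcal V$ of views. Neither the kernel nor the metric depends on $U$ or on the training set. We write $W_x$ for the law of a view of $x$, and $Wf(x)=\int f\,dW_x$.

For an encoder $f$ with values in the unit ball of $\mathbb R^d$, the InfoNCE risk is

$$\mathcal R^{\rm un}(f)=\mathbb E\log\Big(1+\sum_{k=1}^K e^{f(v)^\top(f(v_k)-f(v'))}\Big).$$

Here $v,v'$ are independent views of one image, and $v_1,\dots,v_K$ are views of independent images. The empirical risk $\widehat{\mathcal R}^{\rm un}$ replaces $P_U$ by the empirical law of $n$ training images. The generalization gap is

$$\mathrm{Gap}_U(W)=\mathbb E\sup_{f\ 1\text{-Lipschitz}}\big|\widehat{\mathcal R}^{\rm un}(f)-\mathcal R^{\rm un}(f)\big|.$$

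Since the metric is arbitrary, this covers every Lipschitz constant, including one that grows with $D$.

**Downstream supervised tasks.** A *task* consists of a compact convex set $\Theta\subset\mathbb R^m$ and a loss $\Psi(\theta,s)$ that is convex and continuously differentiable in $\theta\in\mathbb R^m$. A predictor $\phi:\mathcal V\to\Theta$ may depend on $U$. It is applied to an original image through its average over views, which is the centered representation of Cui et al. (2025):

$$\mathcal R^{\rm sup}_U(W,\phi)=\mathbb E\,\Psi(W\phi(x),s).$$

This includes the cross-entropy of the mean classifier, where $\Theta=[-1,1]^C$, and the same loss for segmentation. When $\Theta$ is the simplex and $\Psi(\theta,s)=1-\theta_y$, it is the error of classifying a single view.

**Asymptotics.** We let $D\to\infty$ with $n\ge2$ and $(\log n)/D\to\gamma\in[0,\infty)$. The scene law, the densities and the task are fixed. The augmentation, its metric, $K$ and $d$ may vary with $D$. We put

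$$\gamma_D=\big((\log n)/D-D^{-1/3}\big)_+ .$$

The symbol $o_P(1)$ refers to a uniformly random $U$, and also to the training set where one is involved. Our lower bounds therefore hold for most subspaces, and in particular for the worst one.

### 2.2 Optimal Error Bound

For a symmetric $N\times N$ matrix $0\preceq Q\prec I$, define

$$c(Q)=-\tfrac12\log\det(I-Q),\qquad \mathcal Q(\gamma)=\{Q:c(Q)\le\gamma\}.$$

The set $\mathcal Q(\gamma)$ is compact and convex. Given a law $\pi$ on it, the *standard augmentation* $W^\pi$ draws $Q\sim\pi$ independently of the image and outputs

$$\big(Q,\ Q^{1/2}x+(I-Q)^{1/2}Z\big).\tag{1}$$

Multiplying by $(I-Q)^{-1/2}$ turns the second entry into $Hx+Z$, a spatial filter $H$ followed by pixel noise. Noisy crops, resizings and blurs of the patch grid are all equivalent to views of this form.

Formula (1) also acts on $N\times r$ matrices. Let $\Xi$ have density $\ell_s$ relative to $\mu_0$ given $s$, and define

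$$\mathcal R^*(\pi)=\inf_\phi\mathbb E\,\Psi(W^\pi\phi(\Xi),s),\qquad \mathcal E(\gamma)=\inf_{\pi\text{ on }\mathcal Q(\gamma)}\mathcal R^*(\pi).$$

Neither quantity involves $D$ or $U$. If $\Psi$ is linear, then $\mathcal R^*$ is linear in $\pi$, and it suffices to optimize over a single matrix $Q$.

**Theorem 2.2 (Error Bound for All Augmentations).** For every sequence of augmentations $W$ there are laws $\pi_D$ on $\mathcal Q(\gamma_D)$, depending only on $W$, its metric and $n$, with the following property. For every task and every fixed $L$,

$$\inf_{\phi\ L\text{-Lipschitz}}\mathcal R^{\rm sup}_U(W,\phi)+C_0\,\mathrm{Gap}_U(W)^{1/4}\ \ge\ \mathcal R^*(\pi_D)-o_P(1),$$

where $C_0=6\max(L,\operatorname{diam}\Theta)\max_{\theta\in\Theta,s}\|\nabla\Psi(\theta,s)\|$.

The right side is achieved by an actual augmentation at the same sample size.

**Theorem 2.3 (Attainment).** Let $\pi_D$ be any laws on $\mathcal Q(\gamma_D)$. Then $\sup_U\mathrm{Gap}_U(W^{\pi_D})\to0$, even when the gap is taken over all measurable encoders into the unit ball. Moreover, for every $D$ and $U$,

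$$\inf_\phi\mathcal R^{\rm sup}_U(W^{\pi_D},\phi)=\mathcal R^*(\pi_D).$$

**Corollary 2.4 (Exact Trade-off).** If $\mathrm{Gap}_U(W)=o_P(1)$, then every $L$-Lipschitz predictor has risk at least $\mathcal E(\gamma)-o_P(1)$. There are standard augmentations, with a rescaled Euclidean metric, for which the gap vanishes and the best $1$-Lipschitz predictor has risk $\mathcal E(\gamma)+o(1)$ for every $U$.

The same $\pi_D$ serves every scene law, every family of densities and every task. Thus, once generalization is required, nonlinear and content-dependent augmentations have no asymptotic advantage over (1).

Since $\mathcal Q(0)=\{0\}$, the value $\mathcal E(0)$ is the risk of the best constant prediction. With $n=e^{o(D)}$ images, no hand-designed augmentation both generalizes uniformly and beats that risk.

### 2.3 Error Analysis

The proof of Theorem 2.2 has three steps. The first shows that generalization limits how much a view can reveal about its image, up to a small displacement of the view. Let $\mathcal L$ be the set of $1$-Lipschitz functions $\mathcal V\to[0,1]$, and let $\nu=\int W_x\,\mu(dx)$.

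**Theorem 2.5 (Information Bound).** There is a kernel $W'$, independent of $U$, with $W'_x\le nD\,\nu$ for all $x$, such that uniformly in $U$,

$$\mathbb E_{x\sim P_U}\sup_{g\in\mathcal L}|Wg(x)-W'g(x)|\le6\,\mathrm{Gap}_U(W)^{1/4}+o(1).$$

The second step extracts a matrix $Q$ from such a kernel. *Replicas* of $X$ given $\widetilde V$ are independent samples from the conditional law of $X$.

**Theorem 2.6 (Posterior Decomposition).** Suppose that $W'_x\le B\nu$ for a probability law $\nu$, with $\log B\le(\gamma+o(1))D$. Let $X\sim\mu$ and $V\sim W'_X$. One can append a noisy copy $Y$ of $X$, giving $\widetilde V=(V,Y)$, and choose $Q(\widetilde V)\in\mathcal Q(\gamma_D)$ so that two replicas satisfy

$$X^1(X^2)^\top/D-Q(\widetilde V)\longrightarrow0\quad\text{in probability}.\tag{2}$$

The third step shows that this matrix accounts for everything the view says about a random subspace.

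**Theorem 2.7 (Bound of the Supervised Risk).** Let $\widetilde W$ be a kernel whose view $\widetilde V$ satisfies (2), and let $\pi_D$ be the law of $Q(\widetilde V)\in\mathcal Q(\gamma_D)$. For every task,

$$\inf_{\phi\text{ measurable}}\mathcal R^{\rm sup}_U(\widetilde W,\phi)\ge\mathcal R^*(\pi_D)-o_P(1).$$

## 3 Discussions on the Error Bound

The bound of Cui et al. (2025) has one distance that rewards connecting different images and another that penalizes distorting a single image. Here the generalization gap plays the first role, and the best supervised risk plays the second. Their result is an upper bound for a given augmentation. Corollary 2.4 identifies the best attainable balance over all augmentations. It also shows that replacing exact overlap by closeness does not improve this balance, whichever metric is used.

Zhai et al. (2024) give sufficient sample sizes in terms of a $\chi^2$ complexity of the augmentation, and use it to compare several masks. Saunshi et al. (2022) prove lower bounds when the views of different images are disjoint or nearly so. Neither work optimizes the augmentation. Tian et al. (2020) characterize optimal views in terms of the label, and Feigin et al. (2024) construct augmentations from a known target representation. Those optimality results use the semantic information that our designer lacks.

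Our result has limits. It is asymptotic, and it assumes that the non-semantic part of a patch is white Gaussian noise. It concerns generalization over all Lipschitz encoders, so a suitable architecture, or an augmentation learned from data, may need far fewer images. It covers convex losses with bounded scores. The 0–1 error on views is such a loss, but the 0–1 error after averaging over views is not.

## 4 Impacts of Data Augmentations

We now ask which matrices $Q$ are best. We model photometric distortion by the additive noise in (1), whereas Cui et al. (2025) use a global brightness factor.

### 4.1 Detecting a Semantic Label

Consider two classes of positive probability. In class $0$ every patch is background, with density $1$. In class $1$ a random area $O\subseteq[N]$ carries a *texture* $p$, and the rest is background. We assume that

$$1/b\le p\le b,\qquad p\text{ is not a.e. constant},\qquad \mathbb E[Z\,p(Z)]=0 .$$

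The last condition says that the texture and the background have the same mean color.

Write $T_Qa(\xi)=\mathbb E\,a(Q^{1/2}\xi+(I-Q)^{1/2}Z)$. For one patch and a scalar $q\in[0,1)$, let

$$\kappa(q)=\mathbb E\big[T_qp(Z)\log T_qp(Z)\big],\qquad \beta=\max_{0<q<1}\frac{\kappa(q)}{-\frac12\log(1-q)} .\tag{3}$$

The Hermite expansion of $p-1$ starts at degree at least two, so $\kappa(q)\le\operatorname{Var}(T_qp)\le bq^2$. The ratio in (3) is therefore positive and continuous, and it vanishes at both endpoints. Let $q^*\in(0,1)$ be a maximizer.

Let $\mathcal I(Q)$ be the Kullback–Leibler divergence of the class-$1$ view (1) from the class-$0$ view, for a fixed matrix $Q$.

### 4.2 Impacts of Cropping

**Theorem 4.1 (Crops Are the Optimal Filters).** For every $Q$,

$$\mathcal I(Q)\le\beta\,c(Q).$$

Equality holds if and only if $Q$ is diagonal, every nonzero entry $Q_{ii}$ maximizes (3), and every such patch $i$ lies in $O$ almost surely.

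An optimal filter thus keeps some patches inside the semantic area, discards the others, and never mixes patches. Together with Theorem 2.2, this gives the best error exponent among all augmentations.

**Corollary 4.2 (Optimal Scaling Law).** Suppose that $O$ almost surely contains a fixed window of $j$ patches. Let $\gamma=j\,c(q^*)$ and $0<\delta<1$. Consider classifiers of a view that miss class $1$ with probability at most $\delta$.

(a) For any augmentation with $\mathrm{Gap}_U=o_P(1)$, every $L$-Lipschitz classifier of this kind has false-positive rate at least

$$\exp\Big(-\frac{\beta\gamma+1}{1-\delta}\Big)-o_P(1).$$

(b) Cropping to the window and adding noise at a suitable level $q^*-o(1)$ gives a vanishing gap, and admits such a classifier with false-positive rate at most

$$\exp\big(-\beta\gamma+\sqrt{j/\delta}\,\log b\big)+o(1).$$

If we then let $\delta\to0$ and $j\delta\to\infty$, both bounds become $e^{-(1+o(1))\beta\gamma}$, that is, $n^{-(1+o(1))\beta/D}$. The optimal crop has $\log n/(D\,c(q^*))$ patches. More data should therefore be spent on a larger crop, with the noise level left unchanged.

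### 4.3 Impacts of Photometric Noise and Blur

**Noise alone.** If $Q=qI$ and $c(Q)\le\gamma$, then $q\le2\gamma/N$. Hence $\mathcal I(Q)\le N\kappa(q)\le4b\gamma^2/N$, which vanishes for large images.

**Cropping alone.** A noiseless crop has infinite cost. Theorem 5.2 below shows that it admits a near-minimizer of the empirical InfoNCE risk that performs at chance level. The composition of crop and noise attains the optimum $\beta\gamma$, although each component fails separately.

**Blur.** The condition on the mean color matters. Suppose that $O=[N]$ and $\mathbb E[Zp(Z)]=w\ne0$. The blur $Q=(q/N)\mathbf 1\mathbf 1^\top$ costs only $c(q)$, and the mean of its view gives $\mathcal I(Q)\ge qN\|w\|^2/2$. Every diagonal $Q$ has $\mathcal I(Q)\le b\operatorname{tr}Q\le2b\,c(Q)$. In large images, labels with a distinctive mean color therefore favor blurring, while textures favor cropping.

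## 5 Guarantees for InfoNCE Minimizers

So far we have evaluated an augmentation by its best predictor. We now consider encoders trained without labels. A *near-minimizer* is an encoder whose empirical risk is within $o_P(1)$ of the infimum over all measurable encoders into the unit ball.

Take two equally likely classes with arbitrary densities $p_0,p_1$, and let every patch of class $y$ have label $y$. Let $\mathcal E_N(\gamma)$ be the value of $\mathcal E(\gamma)$ for the error of classifying a view.

**Theorem 5.1 (Upper Bound).** Let $Q_0$ be an $N_0\times N_0$ matrix with $c(Q_0)<\gamma$, and let $\alpha$ be the Bayes error of its view. Augment an image by cropping uniformly to one of $J$ disjoint windows of $N_0$ patches and applying $Q_0$. Then the mean classifier of every near-minimizer has error at most

$$310\,\alpha+30/J+o_P(1),$$

both on views and on original images. For $\gamma>0$, a suitable choice makes this at most $310\,\mathcal E_N(\gamma)+\varepsilon_N+o_P(1)$, where $\varepsilon_N\to0$ as $N\to\infty$.

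For augmentations of a definite strength, the lower bound needs no hypothesis on the gap. Let $\imath(x,v)$ be the log-density of the joint law of $x\sim\mu$ and $v\sim W_x$ relative to $\mu\otimes\nu$, with value $+\infty$ on the singular part.

**Theorem 5.2 (Lower Bound).** Under Assumption 2.1, suppose that $\imath/D\to\gamma'\in[0,\infty]$ in probability under this joint law.

(a) If $\gamma'\le\gamma$, then on every task, every measurable predictor has risk at least $\mathcal E(\gamma)-o_P(1)$.

(b) If $\gamma'>\gamma$, then some near-minimizer is zero on all but an $o_P(1)$ fraction of the views of fresh images.

## 6 Conclusion

In a semantic label model with an unknown semantic subspace, we determined the trade-off between uniform generalization and downstream risk over all hand-designed augmentations. Spatial filtering with Gaussian noise attains it. For textures, the optimal exponent is attained by a crop whose area grows logarithmically with the sample size, at a fixed noise level. The corresponding problem for restricted architectures remains open.

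## A Related Works

### A.1 Theory of Contrastive Learning

The semantic label model, the use of Lipschitz encoders and the centered evaluation follow Cui et al. (2025). The Jensen argument in Theorem 5.1 is that of Arora et al. (2019), and Theorem 5.2(b) adapts the bad-minimizer idea of Saunshi et al. (2022). The generalization statement in Theorem 2.3 is an InfoNCE analogue of the architecture-free bounds of Zhai et al. (2024). Its proof uses the soft-covering argument of Han and Verdú (1993). Torralba and Weiss (2026) study the complementary question of which representations given augmentations induce on natural images.

### A.2 Compression and Random Projections

Theorem 2.6 uses the measure decomposition of Eldan (2020), in the form given by El Alaoui and Montanari (2022). Lemma B.1 is a conditional version of the projection theorem of Diaconis and Freedman (1984); see also Reeves (2017). The inequality in Theorem 4.1 builds on the Fisher information method of Zamir and Feder (1993) and Zamir (1998).

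Kipnis and Reeves (2021) show that one particular compressor, a random spherical code, behaves like Gaussian noise. We need a converse that applies to every kernel. Ordentlich and Polyanskiy (2024) prove that, at low rates, the optimal quantizer for inner products discards some coordinates. Their mechanism is the same nonconcavity that produces crops here. When $\kappa(q)$ is proportional to $q^2$, formula (3) gives $q^*\approx0.715$, which corresponds to their critical rate of $0.906$ bits.

## B Proofs

We use two elementary facts throughout.

**(F1)** If $0\le g_D\le1$ and $\mathbb E_\mu g_D\to0$, then $\mathbb E_{P_U}g_D\to0$ uniformly in $U$. Indeed, with $\ell=\mathbb E_s\ell_s$, for every $\Lambda>0$,

$$\mathbb E_{P_U}g_D\le\Lambda\,\mathbb E_\mu g_D+\int(\ell-\Lambda)_+\,d\mu_0 .$$

**(F2)** For embeddings in the unit ball, changing the anchor, the positive, or one negative changes the InfoNCE loss by at most $4$, $2$, or $2e^2/(K+1)$, respectively. The last bound holds because every softmax weight is at most $e^2/(K+1)$.

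### B.1 Proof of the Information Bound

*Proof of Theorem 2.5.* Put $B=nD$ and

$$\omega(x)=\sup_{g\in\mathcal L}\big[Wg(x)-B\,\nu(g)\big]\in[0,1].$$

The class $\mathcal L$ has a countable subset that is dense for pointwise convergence. So $\omega$ is measurable, and we can measurably choose $g_x\in\mathcal L$ with $Wg_x(x)-B\nu(g_x)\ge\omega(x)/2$. In particular $\nu(g_x)\le1/B$.

*Step 1: the gap controls $\bar\omega=\mathbb E_{P_U}\omega$.* Given the training set, let

$$g=\max_{i\le\lfloor n/2\rfloor}g_{x_i}\in\mathcal L .$$

Then $\nu(g)\le1/D$. By (F1), $\mathbb E_{P_U}Wg\le\delta_D$ for a deterministic $\delta_D\to0$. The population variance $\operatorname{Var}(Wg)$ is therefore at most $\delta_D$.

Let $A_1$ be the average of $Wg$ over the first $\lfloor n/2\rfloor$ training images, and $A_2$ its average over the rest. Then $\mathbb EA_1\ge\bar\omega/2$. Also $\mathbb EA_2\le\delta_D$, because the remaining images are independent of $g$. The empirical variance is at least $\frac29(A_1-A_2)^2$. Hence

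$$\Delta:=\mathbb E\big[\widehat{\operatorname{Var}}(Wg)-\operatorname{Var}(Wg)\big]\ge\tfrac29(\bar\omega/2-\delta_D)_+^2-\delta_D .\tag{4}$$

For $0<u\le1$, take $f=\sqrt u\,g\,e_1$, where $e_1$ is a unit vector. The positive logit $z_0$ and the negative logits $z_1,\dots,z_K$ lie in $[0,u]$. Let $\bar z$ be their mean. By Jensen's inequality and Hoeffding's lemma, the loss equals $\log(K+1)-(z_0-\bar z)$ plus a term in $[0,u^2/8]$. Moreover,

$$\mathbb E(z_0-\bar z)=\tfrac{K}{K+1}\,u\operatorname{Var}(Wg),$$

and likewise under the empirical law. If $\Delta>0$, it follows that $\mathrm{Gap}_U\ge u\Delta/2-u^2/8$. Choosing $u=2\Delta\le1/2$ gives $\Delta\le\sqrt{2\,\mathrm{Gap}_U}$, which is trivial if $\Delta\le0$. With (4), we get $\bar\omega\le6\,\mathrm{Gap}_U^{1/4}+o(1)$.

*Step 2: construction of $W'$.* The set $\mathcal H=\{h:0\le h\le B,\ \nu(h)=1\}$ is convex and weakly compact in $L^2(\nu)$. For $g\in\mathcal L$, choose $t\in[0,1]$ with $\nu(g>t)\le1/B\le\nu(g\ge t)$. Some $h\in\mathcal H$ equals $B$ on $\{g>t\}$ and $0$ on $\{g<t\}$. For this $h$,

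$$Wg(x)-\nu(gh)=W(g-t)(x)-B\,\nu\big((g-t)_+\big)\le\omega(x),$$

because $(g-t)_+\in\mathcal L$. The left side is affine in each of $g$ and $h$, and weakly continuous in $h$. The minimax theorem gives

$$\min_{h\in\mathcal H}\sup_{g\in\mathcal L}\big[Wg(x)-\nu(gh)\big]\le\omega(x).$$

From a countable $L^1$-dense subset of $\mathcal H$, let $h_x$ be the first element for which the supremum is at most $\omega(x)+1/D$. Set $W'_x=h_x\nu$. Replacing $g$ by $1-g$ gives the same bound for the absolute value. Step 1 finishes the proof. ∎

### B.2 Proof of the Posterior Decomposition

*Proof of Theorem 2.6.* Let $Y_t=tX+G_t$, where $G$ is an independent standard Brownian motion in $\mathbb R^{N\times D}$. Let $\Gamma_t$ be the $ND\times ND$ covariance of $X$ given $(V,Y_t)$, and put $m(t)=\mathbb E\operatorname{tr}\Gamma_t$. Since $Y_t$ is sufficient for the path up to time $t$, the function $m$ is nonincreasing, and $m(0)\le ND$.

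*Step 1: choice of $t$.* Given $(V,Y_t)$, the best affine estimator of $X$ from $Y_{t+\delta}-Y_t$ has squared error $\operatorname{tr}\Gamma_t(I+\delta\Gamma_t)^{-1}$. Thus

$$m(t)-m(t+\delta)\ge\delta\,\mathbb E\operatorname{tr}\Gamma_t^2(I+\delta\Gamma_t)^{-1}.$$

By monotone convergence, $-m'(t)\ge\mathbb E\|\Gamma_t\|_F^2$ almost everywhere. Hence some $t\le D^{-1/2}$ has $\mathbb E\|\Gamma_t\|_F^2\le2ND^{3/2}$. Fix it, and write $Y=Y_t$, $\Gamma=\Gamma_t$ and $M=\mathbb E[X\mid\widetilde V]$.

*Step 2: inner products of replicas.* Write $X^k=M+\Delta^k$, and let $\Gamma_{ii}$ be the block of $\Gamma$ belonging to patch $i$. Then

$$\mathbb E\langle\Delta^1_i,\Delta^2_j\rangle^2=\mathbb E\operatorname{tr}(\Gamma_{ii}\Gamma_{jj})=O(D^{3/2}),$$

$$\mathbb E\langle\Delta^1_i,M_j\rangle^2\le\big(\mathbb E\|\Gamma\|_F^2\ \mathbb E\|X_j\|^4\big)^{1/2}=O(D^{7/4}).$$

Both are $o(D^2)$. With $\widehat Q=MM^\top/D$, we obtain $X^1(X^2)^\top/D-\widehat Q\to0$ in probability.

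*Step 3: the cost of $\widehat Q$.* Let $\rho$ and $\widetilde\rho$ be the conditional laws of $X$ given $V$ and given $\widetilde V$. Write $W'_x=h_x\nu$ and $\bar h=\int h_x\,\mu(dx)$. Then $d\rho/d\mu\le B/\bar h(V)$, and $\bar h(V)\ge1/D$ with probability at least $1-1/D$. Since $V$ and $Y$ are independent given $X$,

$$\mathbb E\,\mathrm{KL}(\widetilde\rho\,\|\,\rho)=I(X;Y\mid V)\le I(X;Y)\le NDt/2=o(D).$$

Consequently,

$$\mathrm{KL}(\widetilde\rho\,\|\,\mu)\le\mathrm{KL}(\widetilde\rho\,\|\,\rho)+\log\big(B/\bar h(V)\big)\le(\gamma+o(1))D$$

with probability tending to one.

Let $S=\mathbb E[\Delta^1(\Delta^1)^\top\mid\widetilde V]/D$, the average conditional covariance of the $D$ columns. Subadditivity of entropy, the Gaussian maximum-entropy bound and concavity of $\log\det$ bound the entropy of $\widetilde\rho$ by $\frac D2\log\det(2\pi eS)$. Therefore

$$\mathrm{KL}(\widetilde\rho\,\|\,\mu)/D\ge-\tfrac12\log\det S+\tfrac12\operatorname{tr}(S+\widehat Q-I).$$

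Now $S+\widehat Q=\mathbb E[XX^\top/D\mid\widetilde V]\to I$ in $L^1$. So, up to errors that vanish in probability, $0\preceq\widehat Q\preceq I$ and $\det(I-\widehat Q)\ge e^{-2\gamma}$. By compactness, the distance from $\widehat Q$ to $\mathcal Q(\gamma)$ tends to zero in probability.

Finally, $c$ is convex, $c(0)=0$, and $\|Q\|\le2c(Q)$. For $\gamma_1<\gamma_2$ and $Q\in\mathcal Q(\gamma_2)$, this gives

$$(\gamma_1/\gamma_2)Q\in\mathcal Q(\gamma_1),\qquad\|Q-(\gamma_1/\gamma_2)Q\|\le2(\gamma_2-\gamma_1).\tag{5}$$

Since $\gamma_D\to\gamma$, we can take $Q(\widetilde V)$ to be the Euclidean projection of $\widehat Q$ onto $\mathcal Q(\gamma_D)$. ∎

### B.3 Proof of the Error Bound

**Lemma B.1.** Assume (2), and let $U$ be uniform and independent of $(X,\widetilde V)$. Let $h:\mathbb R^m\to\mathbb R$ be Lipschitz, and let the sequence $(a_D)$ be relatively compact in $L^1(\mu_0;\mathbb R^m)$. Then

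$$\mathbb E\Big[h\big(\mathbb E[a_D(XU)\mid\widetilde V,U]\big)\,\Big|\,U\Big]=\iint h(T_Qa_D)\,d\mu_0\,\pi_D(dQ)+o_P(1).$$

*Proof.* For every $U$, the matrix $XU$ has law $\mu_0$. Both expressions are therefore Lipschitz in $a_D\in L^1(\mu_0)$, uniformly in $D$ and $U$. By taking a finite net, it suffices to treat one bounded Lipschitz function $a$.

Take $k$ replicas, and define

$$H_k(U)=\mathbb E\Big[h\Big(\frac1k\sum_{j=1}^ka(X^jU)\Big)\Big|\,U\Big],\qquad G_k(Q)=\mathbb E\,h\Big(\frac1k\sum_{j=1}^ka\big(Q^{1/2}Z+(I-Q)^{1/2}Z^j\big)\Big).$$

By the conditional variance bound for an average, $H_k(U)$ and $\int G_k\,d\pi_D$ are within $O(k^{-1/2})$ of the two expressions in the lemma, uniformly in $D$ and $U$.

Realize $U$ as $A(A^\top A)^{-1/2}$, where $A$ has independent $\mathcal N(0,1/D)$ entries. Then $X^jU-X^jA\to0$ in probability. Given the replicas, the stacked matrix $(X^jA)_{j\le k}$ has independent centered Gaussian columns with covariance blocks $X^i(X^j)^\top/D$.

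The diagonal blocks tend to $I$, because each replica has law $\mu$. By (2), the other blocks differ from $Q(\widetilde V)$ by a term that vanishes in probability. These limiting blocks form the covariance of the array in $G_k$. The Gaussian expectation of a bounded continuous function is uniformly continuous on compact sets of covariances. Hence $\mathbb EH_k=\int G_k\,d\pi_D+o(1)$.

To compute $\mathbb EH_k^2$, use the same $U$ with an independent copy of $\widetilde V$ and its replicas. The blocks between the two copies tend to zero, since they are normalized inner products of independent Gaussian vectors. The same argument gives $\mathbb EH_k^2=(\int G_k\,d\pi_D)^2+o(1)$. Apply Chebyshev's inequality, and then let $k\to\infty$. ∎

*Proof of Theorem 2.7.* By convexity and weak compactness, the infimum defining $\mathcal R^*(\pi_D)$ is attained by some $\phi_D$. Put $F_D=W^{\pi_D}\phi_D$ and

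$$a_D(\xi)=\mathbb E_s\big[\ell_s(\xi)\nabla\Psi(F_D(\xi),s)\big],\qquad h(w)=\min_{\theta\in\Theta}\langle w,\theta\rangle .$$

On $\mathcal Q(\gamma_D)$ we have $I-Q\succeq e^{-2\gamma_D}I$. Gaussian smoothing therefore makes the functions $F_D$ uniformly Lipschitz, and they are uniformly bounded. By the Arzelà–Ascoli theorem and dominated convergence, $(a_D)$ is relatively compact in $L^1(\mu_0)$.

First-order optimality of $\phi_D$ and self-adjointness of $T_Q$ give

$$\int\langle a_D,F_D\rangle\,d\mu_0=\min_\phi\int\langle a_D,W^{\pi_D}\phi\rangle\,d\mu_0=\iint h(T_Qa_D)\,d\mu_0\,d\pi_D .\tag{6}$$

For any predictor $\phi$ on the views of $\widetilde W$, the tangent inequality for $\Psi$ at $F_D(xU)$ yields

$$\mathcal R_U^{\rm sup}(\widetilde W,\phi)\ge\mathcal R^*(\pi_D)+\mathbb E\big[\langle a_D(XU),\phi(\widetilde V)\rangle\mid U\big]-\int\langle a_D,F_D\rangle\,d\mu_0 .$$

Conditioning on $\widetilde V$ bounds the middle term below by the left side of Lemma B.1, which does not involve $\phi$. The lemma and (6) finish the proof. ∎

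*Proof of Theorem 2.2.* Take $W'$ from Theorem 2.5. Let $\phi$ be $L$-Lipschitz. Each of its one-dimensional projections belongs to $\mathcal L$ after a shift and a division by $\max(L,\operatorname{diam}\Theta)$. So the risks of $\phi$ under $W$ and $W'$ differ by at most $C_0\mathrm{Gap}_U^{1/4}+o(1)$.

Apply Theorem 2.6 with $B=nD$. A predictor of $V$ is also a predictor of $\widetilde V$, with the same risk, so Theorem 2.7 applies. The construction of $\pi_D$ used only $W$, the metric and $n$. ∎

### B.4 Proof of Attainment

**Lemma B.2.** Suppose that $W_x=h_x\nu$ for a probability law $\nu$. Let $\epsilon$ be the probability that $h_x(v)>B$ when $x\sim P_U$ and $v\sim W_x$. The gap over all measurable encoders into the unit ball is at most an absolute constant times $\epsilon+\sqrt{B/n}$.

*Proof.* Let $\sigma_i$ be independent random signs. Splitting $h_x$ at level $B$ and applying Cauchy–Schwarz to the bounded part gives

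$$\mathfrak R:=\mathbb E\sup_{|g|\le1}\Big|\frac1n\sum_i\sigma_iWg(x_i)\Big|=\mathbb E\Big\|\frac1n\sum_i\sigma_ih_{x_i}\Big\|_{L^1(\nu)}\le\epsilon+\sqrt{B/n}.$$

By symmetrization, the empirical and population laws of one view have expected $L^1$ distance at most $2\mathfrak R$. By (F2), replacing the empirical negatives by population negatives, one at a time, costs $O(\mathfrak R)$ uniformly in $f$.

After this replacement, the loss of a positive pair is $\Phi_v(f(v)^\top f(v'))$, where

$$\Phi_v(z)=\mathbb E\log(1+S_ve^{-z}),\qquad S_v=\sum_ke^{f(v)^\top f(v_k)} .$$

We have $|\Phi_v(0)-\log(K+1)|\le1$. On the complex disk $|z|<\pi/2$ the real part of $e^z$ is positive, so $\Phi_v'(z)=-\mathbb E(1+e^z/S_v)^{-1}$ has modulus at most $1$. By Cauchy's estimate,

$$\Phi_v(z)-\log(K+1)=\sum_{j\ge0}\alpha_j(v)z^j,\qquad\sum_j\sup_v|\alpha_j(v)|\le4 .$$

Grothendieck's inequality states that, for a finite signed measure $\tau$ and maps $A,A'$ into the unit ball of a Hilbert space,

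$$\Big|\int\langle A(v),A'(v')\rangle\,d\tau\Big|\le2\sup_{|g|,|g'|\le1}\Big|\int g(v)g'(v')\,d\tau\Big| .$$

Apply it to each term $\alpha_j(v)\langle f(v)^{\otimes j},f(v')^{\otimes j}\rangle$, with $\tau$ the difference between the empirical and population laws of a positive pair. The remaining deviation is at most

$$8\sup_{|g|,|g'|\le1}\big|(\widehat{\mathbb E}-\mathbb E)[Wg\cdot Wg']\big|\le16\sup_{|g|\le1}\big|(\widehat{\mathbb E}-\mathbb E)(Wg)^2\big|,$$

where the second step is polarization. By symmetrization and the contraction inequality, its expectation is $O(\mathfrak R)$. ∎

*Proof of Theorem 2.3.* If $\gamma_D=0$, the view is independent of the image and the gap is zero. Otherwise take $\nu=\pi_D\otimes\mu$. For the view $(Q,Y)$ in (1),

$$\log h_x(Q,Y)=D\,c(Q)+\tfrac12\|Y\|_F^2-\tfrac12\|Z\|_F^2 .$$

Under $\mu$, both squared norms have law $\chi^2_{ND}$. Also $Dc(Q)\le\log n-D^{2/3}$. Chebyshev's inequality shows that $h_x>n/D$ with vanishing probability under $\mu$, and (F1) transfers this to $P_U$. Lemma B.2 with $B=n/D$ proves the claim about the gap.

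Predictors of the form $\phi(Q,YU)$ attain $\mathcal R^*(\pi_D)$. Conversely, the components of $x$ and $Y$ orthogonal to $U$ are independent of $(s,xU,YU)$ given $Q$. Averaging a predictor over the orthogonal component of $Y$ replaces $W^{\pi_D}\phi(x)$ by its conditional mean given $(s,xU)$. By Jensen's inequality this does not increase the risk. ∎

*Proof of Corollary 2.4.* We first check that the nonincreasing function $\mathcal E$ is continuous. Given $\pi$ on $\mathcal Q(\gamma_2)$, shrink each $Q$ as in (5), and average the predictor over $Q$ given the shrunken matrix. As $\gamma_2-\gamma_1\to0$ in a bounded range, the two Gaussian kernels on $\mathbb R^{N\times r}$ become close in total variation, uniformly in $Q$ and locally uniformly in $\xi$. So the change in risk tends to zero uniformly.

The lower bound now follows from Theorem 2.2, since $\mathcal R^*(\pi_D)\ge\mathcal E(\gamma_D)\to\mathcal E(\gamma)$. For the upper bound, apply Theorem 2.3 to a nearly optimal law on $\mathcal Q(\gamma_D)$. Lipschitz $\Theta$-valued functions of $(Q,YU)$ are $L^1$-dense among measurable ones. A sufficiently large multiple of the Euclidean metric therefore admits a nearly optimal $1$-Lipschitz predictor, and the multiple does not depend on $U$. ∎

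### B.5 Proofs for Specific Augmentations

*Proof of Theorem 4.1.* First fix $O$. The likelihood ratio of the view is $L_Q=T_QL$, where $L(\xi)=\prod_{i\in O}p(\xi_i)$. Write $\mathcal I_O(Q)=\int L_Q\log L_Q\,d\mu_0$.

*The inequality.* Let $q_1,\dots,q_N$ be the eigenvalues of $Q$. For $0<t<1$, let $Q_t$ be obtained by replacing each $q_i$ with $\min(q_i,t)$. Let $\Pi_t$ be the projection onto the eigenspaces with $q_i>t$. When $t$ is not an eigenvalue, de Bruijn's identity for the Ornstein–Uhlenbeck semigroup gives

$$\frac d{dt}\mathcal I_O(Q_t)=\frac1{2t}\int\frac{\|\Pi_t\nabla L_{Q_t}\|_F^2}{L_{Q_t}}\,d\mu_0,\qquad \kappa'(t)=\frac1{2t}\,\mathbb E\frac{\|\nabla T_tp(Z)\|^2}{T_tp(Z)} .$$

We have $L_{Q_t}=T_{Q_t/t}L_{tI}$. The operator $T_{Q_t/t}$ preserves $\mu_0$ and acts only along $\ker\Pi_t$, so it commutes with $\Pi_t\nabla$. By Cauchy–Schwarz,

$$\int\frac{\|\Pi_t\nabla L_{Q_t}\|_F^2}{L_{Q_t}}\,d\mu_0\le\int\|\Pi_t\nabla\log L_{tI}\|_F^2\,L_{tI}\,d\mu_0 .\tag{7}$$

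Under $L_{tI}\mu_0$, the rows of $\nabla\log L_{tI}$ are independent, and they vanish outside $O$. They are centered, because Gaussian integration by parts gives $\mathbb E\nabla T_tp(Z)=\sqrt t\,\mathbb E[Zp(Z)]=0$. The right side of (7) therefore equals $2t\kappa'(t)\sum_{i\in O}(\Pi_t)_{ii}$. Integrating in $t$,

$$\mathcal I_O(Q)\le\int_0^1\kappa'(t)\operatorname{rank}\Pi_t\,dt=\sum_i\kappa(q_i)\le\beta\,c(Q).\tag{8}$$

Convexity of the divergence gives $\mathcal I(Q)\le\mathbb E_O\,\mathcal I_O(Q)\le\beta c(Q)$.

*The equality case.* Equality forces equality throughout (8) for every $O$ of positive probability. Each nonzero $q_i$ must then maximize (3). Since $T_tp$ is nonconstant, $\kappa'(t)>0$. So for almost every $t$, the range of $\Pi_t$ is supported on $O$ and (7) is an equality.

The kernel $T_{Q_t/t}$ has full support along $\ker\Pi_t$. Equality in (7) thus means that the smooth function $\Pi_t\nabla\log L_{tI}$ is constant along $\ker\Pi_t$. Differentiating, for $u\in\operatorname{ran}\Pi_t$ and $w\in\ker\Pi_t$ we get

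$$\sum_{i\in O}u_iw_i\,\nabla^2\log T_tp(\xi_i)=0\qquad\text{for all }\xi .$$

The function $\log T_tp$ is bounded and nonconstant, so its Hessian is nonconstant. Varying one row $\xi_i$ gives $u_iw_i=0$ for $i\in O$, and $u_i=0$ for $i\notin O$. Each coordinate vector is therefore orthogonal to the range or to the kernel of $\Pi_t$. Hence $\Pi_t$ is diagonal, and $Q=\int_0^1\Pi_t\,dt$ is diagonal and supported on $O$.

Conversely, for a matrix of the stated form, the law of the view does not depend on $O$, and $\mathcal I(Q)=\sum_i\kappa(Q_{ii})=\beta c(Q)$. ∎

*Proof of Corollary 4.2.* (a) For any $\pi$ on $\mathcal Q(\gamma)$, the two view laws have divergence $\int\mathcal I\,d\pi\le\beta\gamma$. Let a test $\phi$ with values in $[0,1]$ have miss rate $e_1$ and false-positive rate $e_0$. For $u>0$, the Donsker–Varadhan inequality gives

$$u(1-e_1)\le\beta\gamma+\log\mathbb E[e^{u\phi}\mid y=0]\le\beta\gamma+e^ue_0 .$$

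Thus the linear task with risk $ue_1+e^ue_0$ has $\mathcal E(\gamma)\ge u-\beta\gamma$. Apply Corollary 2.4 with $u=(\beta\gamma+1)/(1-\delta)$ and $e_1\le\delta$. This gives $e^ue_0\ge1-o_P(1)$.

(b) Choose $q_D\to q^*$ with $jc(q_D)\le\gamma_D$. The gap vanishes by Theorem 2.3. Under class $1$, the log-likelihood ratio is a sum of $j$ independent terms, each with mean $\kappa(q_D)$ and absolute value at most $\log b$. Threshold it at $u=j\kappa(q_D)-\sqrt{j/\delta}\log b$. Chebyshev's inequality bounds the miss rate by $\delta$, and Markov's inequality bounds the false-positive rate by $e^{-u}$. Finally $j\kappa(q_D)\to\beta\gamma$. ∎

### B.6 Proofs for InfoNCE Minimizers

*Proof of Theorem 5.1.* Let $M\sim\mathrm{Binomial}(K,1/2)$ count the negatives outside the anchor's class, and define

$$\psi(u)=\mathbb E\log(1+K-M+Me^{-u}).$$

This function is convex, and $-\psi'\ge e^{-2}/4$ on $[0,2]$.

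Let $f$ be an encoder with class means $m_0,m_1$, and put $w=(m_1-m_0)/2$. Views from different windows are independent given the class. When the two windows coincide, replace the positive by a view of that window in a fresh image of the same class. The pair is then conditionally independent, and by (F2) the risk changes by at most $2/J$. Apply Jensen's inequality to the positive and the negatives, then to the anchor, then to the class. This gives

$$\mathcal R^{\rm un}(f)\ge\psi(2\|w\|^2)-2/J .$$

Let $f_0$ map each view to one of two antipodal unit vectors according to its Bayes label. With the true labels its risk would be $\psi(2)$. By (F2), $\mathcal R^{\rm un}(f_0)\le\psi(2)+(6+2e^2)\alpha$.

The augmentation is equivalent to a standard one with cost below $\gamma_D$ for large $D$. By Theorem 2.3, a near-minimizer satisfies $\mathcal R^{\rm un}(f)\le\mathcal R^{\rm un}(f_0)+o_P(1)$. Therefore

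$$1-\|w\|^2\le2e^2\big[(6+2e^2)\alpha+2/J\big]+o_P(1)\le310\,\alpha+30/J+o_P(1).$$

The margin $(2y-1)w^\top f(v)$ is at most $1$ and has mean $\|w\|^2$. By Markov's inequality it is nonpositive with probability at most $1-\|w\|^2$. The same holds with $Wf(x)$ in place of $f(v)$.

For the last claim, padding $Q$ with zeros shows that $\mathcal E_N(\gamma)$ is nonincreasing in $N$, so it converges. Take $N_0=J=\lfloor\sqrt N\rfloor$. By continuity of $\mathcal E$, we can choose $Q_0$ with $c(Q_0)<\gamma$ and $\alpha\le\mathcal E_{N_0}(\gamma)+1/N$. Then $\alpha\le\mathcal E_N(\gamma)+o(1)$ as $N\to\infty$. ∎

*Proof of Theorem 5.2.* For a level $B$, let $A_x=\{v:\imath(x,v)>\log B\}$.

(a) Choose $B=e^{(\gamma+o(1))D}$ with $\mathbb E_\mu W_x(A_x)\to0$. Define

$$W'_x=W_x|_{A_x^c}+W_x(A_x)\,\nu .$$

Then $W'_x\le(B+1)\nu$ for almost every $x$. The total variation distance between $W_x$ and $W'_x$ is at most $W_x(A_x)$, whose $P_U$-mean vanishes by (F1). Apply Theorems 2.6 and 2.7 to $W'$, and use the continuity of $\mathcal E$.

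(b) Take $B=nD$. Then $\mathbb E_\mu W_x(A_x)\to1$ and $\mathbb E_\mu\nu(A_x)\le1/(nD)$. Call $x$ good if $\nu(A_x)\le1/(n\sqrt D)$. By Markov's inequality and (F1), an image drawn from $P_U$ is good with probability $1-o(1)$.

Let $A$ be the union of the sets $A_{x_i}$ over the good training images. By (F1), $A$ has empirical view probability $1-o_P(1)$. On the other hand $\nu(A)\le D^{-1/2}$, so by (F1) a fresh view lies in $A$ with probability $o(1)$. Take any near-minimizer and set it to zero outside $A$. By (F2), its empirical risk changes by $o_P(1)$, so it remains a near-minimizer. ∎
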